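\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\oA}{\overline{\mathcal{A}}}
\newcommand{\cF}{\mathcal{F}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\begin{document}
\title[Optimal control. Exact relaxation]{Exact relaxation for $L^2$ optimal control governed by periodic, viscous Hamilton--Jacobi equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Measure-valued solutions have been proposed as relaxed states for elliptic control problems with a non-linear gradient term. We ask when they are actually limits of states. We answer this for $-\Delta y+|\nabla y|^\gamma+by=u$ on the flat torus of dimension $N\ge3$, with $b>0$, by computing the relaxation for every $\gamma>1$. The cost consists of a coercive state term of moderate growth and an $L^2$ Tikhonov term. There are three situations. If $\gamma<N/(N-2)$, no relaxation is needed. If $\gamma>N/(N-2)$, every subsolution is a limit of classical states, with strongly convergent controls, and the measure-valued problem has the correct infimum. At $\gamma=N/(N-2)$, neither description is right: relaxed states solve the equation with finitely many singular points, and each point adds the same explicit amount to the squared norm of the control. In dimension three, this amount is $9\pi$.
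\end{abstract}
\maketitle

\section{Introduction}
We study optimal control problems under the state equation
\begin{equation}\label{state}
Ty:=-\Delta y+a(\nabla y)+by=u\hbox{ in }\Omega,\qquad a(\xi)=|\xi|^\gamma,
\end{equation}
where $\Omega=\R^N/\mathbb Z^N$, $N\ge3$, $\gamma>1$ and $b>0$. Periodic conditions ensure that every smooth control has a unique classical state, whatever the size of $\gamma$. The set of feasible pairs is
$$
\cA=\{(y,u)\in H^2(\Omega)\times L^2(\Omega):\ Ty=u\hbox{ a.e.}\},
$$
and the problem is
\begin{equation}\label{problem}
\hbox{Minimize in }(y,u)\in\cA:\quad E(y,u)=\int_\Omega F(x,y)\,dx+\frac M2\int_\Omega|u-u_d|^2\,dx.
\end{equation}
Its infimum is denoted by $m$. Throughout, $M>0$ is fixed, $u_d\in L^2(\Omega)$, and $F$ is a Carath\'eodory integrand with
\begin{equation}\label{growth}
c|y|-F_0(x)\le F(x,y)\le F_0(x)+C|y|^q,\qquad q\ge1,\quad (N-3)q<N,
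\end{equation}
for some $c,C>0$ and $F_0\in L^1(\Omega)$. This covers quadratic tracking when $N\le5$.

Pedregal \cite{P} considered equations of the form \eqref{state} with Lipschitz $a$ and Dirichlet conditions. To pass to the limit in $a(\nabla y)$, he introduced the following generalized states. We adapt the moment condition to the growth of $a$.

\begin{definition}\label{mv}
A pair $(y,u)\in H^2(\Omega)\times L^2(\Omega)$ is measure-valued feasible if there is a measurable family $\{\nu_x\}_{x\in\Omega}$ of probability measures on $\R^N$ such that
\begin{gather*}
\int_\Omega\int_{\R^N}(|\lambda|^2+|\lambda|^\gamma)\,d\nu_x(\lambda)\,dx<\infty,\qquad \nabla y(x)=\int_{\R^N}\lambda\,d\nu_x(\lambda),\\
-\Delta y+\int_{\R^N}a(\lambda)\,d\nu_x(\lambda)+by=u\hbox{ in }\Omega.
\end{gather*}
The infimum of $E$ over these pairs is denoted by $m_{\rm mv}$.
\end{definition}

When $a$ is Lipschitz, states that are bounded in $H^1$, with right-hand sides bounded in $L^2$, are bounded in $H^2$. Their gradients are then compact, and their limits are ordinary solutions. This suggests a question: \emph{for which non-linearities are the pairs of Definition \ref{mv} really limits of states, and what is the right relaxation when they are not?} The answer involves the exponents
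$$
\gamma_N=\frac N{N-2},\qquad p=\frac\gamma{\gamma-1},
$$
and we formulate it independently of $F$ and $u_d$.

\begin{definition}\label{relax}
A set of pairs $\oA$ and a function $Q=Q(y)\ge0$ form the relaxation of \eqref{state} if the following two properties hold.
\begin{enumerate}
\item[(a)] Every sequence $(y_j,u_j)$ in $\cA$ that is bounded in $L^1\times L^2$ has a subsequence such that
\begin{equation}\label{conv}
y_j\rightharpoonup y\hbox{ in }W^{1,\gamma_N}(\Omega),\qquad u_j\rightharpoonup u\hbox{ in }L^2(\Omega),
\end{equation}
with $(y,u)\in\oA$ and $\liminf_j\|u_j-u\|_2^2\ge Q(y)$.
\item[(b)] Every $(y,u)\in\oA$ is the limit, in the sense \eqref{conv}, of pairs in $\cA$ with $y_j\in C^2(\Omega)$ and $\|u_j-u\|_2^2\to Q(y)$.
\end{enumerate}
\end{definition}

These properties imply that
\begin{equation}\label{full}
m=\min_{(y,u)\in\oA}\Big[E(y,u)+\frac M2Q(y)\Big],
\end{equation}
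and that the minimum is attained. Indeed, $W^{1,\gamma_N}$ embeds compactly in $L^q$, so that under \eqref{conv}
$$
E(y_j,u_j)=E(y,u)+\frac M2\|u_j-u\|_2^2+o(1).
$$
By (b), the bracket in \eqref{full} is never below $m$. By (a), applied to a minimizing sequence, it takes the value $m$.

We find the relaxation for every $\gamma>1$.
\begin{enumerate}
\item \emph{Subcritical equations, $\gamma<\gamma_N$.} Here $\oA=\cA$ and $Q=0$ (Theorem \ref{sub}).
\item \emph{Critical equations, $\gamma=\gamma_N$.} Relaxed states are the weak solutions in $W^{1,\gamma}\cap L^2$ that are of class $H^2$ away from a finite set $S(y)$, and
\begin{equation}\label{kappa}
Q(y)=\kappa_N\,\#S(y),\qquad \kappa_N=\frac N{N-1}\Big(\frac N2\Big)^{N-2}|\mathbb S^{N-1}|
\end{equation}
(Theorem \ref{crit}). All singular points have the same profile. For $N=\gamma=3$, it is the cusp $\sqrt{6|x|}$, and $\kappa_3=9\pi$.
\item \emph{Supercritical equations, $\gamma>\gamma_N$.} Relaxed states are all the $W^{1,\gamma}$ solutions of the inequality $Ty\le u$, and $Q=0$ (Theorem \ref{super}).
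\end{enumerate}
As a consequence, \eqref{problem} has a solution for all data $(F,u_d)$ exactly when $\gamma<\gamma_N$, while $m_{\rm mv}=m$ for all data exactly when $\gamma>\gamma_N$ (Corollary \ref{final}). The second and third situations are the new results.

Besides \cite{P}, the closest work concerns the problem of maximal $L^s$ regularity for $-\Delta y+|\nabla y|^\gamma=f$, posed by P.-L. Lions. Estimates for $s>N/p$ were obtained by Cirant and Goffi \cite{CG} when $s>2$, and extended in \cite{CV,G1}; a quantitative planar $L^2$ estimate is in \cite{G2}. For $s=2$ the condition reads $\gamma<\gamma_N$, so the first situation is what that theory predicts, and we include a short proof for completeness. At $s=N/p$, estimates are known under additional compactness assumptions on $f$, such as equi-integrability \cite{G1,K}. Minimizing sequences need not satisfy them. That the estimates can fail for $s\le N/p$ is shown in \cite[Remark 3.1]{CG} by truncating a radial singular solution; see \cite{BGV} for singularities of the homogeneous equation. To our knowledge, neither the set of limits that occur when the estimates fail, nor the cost of reaching them, had been identified.

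Several ideas are borrowed. The level-set argument in Lemma \ref{eps} is in the spirit of \cite{CG,GMP}. For $N=4$ and $\gamma=2$, the identity in Lemma \ref{identity} is the divergence structure of the $\sigma_2$-curvature of the metric $e^{-2y}|dx|^2$, familiar in conformal geometry \cite{CGY}. Relaxed energies that charge for singularities go back to \cite{BBC}, and the production of a bulk term by many small defects goes back to \cite{CM}. We do not treat boundaries, or non-linearities other than pure powers.

\section{Subcritical state equations}
The first two situations rest on one identity. For a function $y$, put
$$
w=|\nabla y|,\qquad g=w^\gamma,\qquad n=\nabla y/w,
$$
where $n$ is a fixed unit vector on $\{w=0\}$, and
$$
V=\Delta y-g,\qquad R=D^2y+g\,n\otimes n-\frac2Ng\,I,\qquad
Z=\Delta y\,\nabla y-D^2y\,\nabla y-\frac2\gamma g\,\nabla y.
$$
We write $V(y)$, $R(y)$, $Z(y)$ when necessary. Note that $Ty=by-V$. Also $\operatorname{tr}R=V$, so that $V^2\le N|R|^2$.

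If $\gamma\le\gamma_N$, then $H^2\subset W^{1,2\gamma}$ on smooth bounded domains. Hence $g$, $V$, $R$ and $T$ are continuous from $H^2$ to $L^2$, and $Z$ is continuous from $H^2$ to $L^1$.

\begin{lemma}\label{identity}
If $\gamma\le\gamma_N$ and $y\in H^2_{\rm loc}$, then, in the sense of distributions,
\begin{equation}\label{id}
\dv Z=V^2-|R|^2-2\Big(\frac1\gamma-\frac1{\gamma_N}\Big)g\,\Delta y.
\end{equation}
\end{lemma}
\begin{proof}
By density we may take $y$ smooth. With $y_{nn}=D^2y\,n\cdot n$, we have $\nabla g\cdot\nabla y=\gamma g\,y_{nn}$, and therefore
\begin{align*}
\dv Z&=(\Delta y)^2-|D^2y|^2-\frac2\gamma g\,\Delta y-2g\,y_{nn},\\
|R|^2&=|D^2y|^2+2g\,y_{nn}-\frac4Ng\,\Delta y+g^2.
\end{align*}
Add these, and use $(\Delta y)^2+g^2=V^2+2g\,\Delta y$.
\end{proof}

\begin{theorem}\label{sub}
If $1<\gamma<\gamma_N$, the relaxation of \eqref{state} is $\oA=\cA$, $Q=0$. In particular, problem \eqref{problem} has an optimal solution.
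\end{theorem}
\begin{proof}
Let $(y,u)\in\cA$. Integration of \eqref{id} over $\Omega$ gives $\int g\,\Delta y\le C\int V^2$. Hence
$$
\|\Delta y\|_2^2+\|g\|_2^2=\|V\|_2^2+2\int_\Omega g\,\Delta y\le C\|by-u\|_2^2.
$$
Since $\|y\|_2\le\epsilon\|y\|_{H^2}+C_\epsilon\|y\|_1$, we obtain $\|y\|_{H^2}\le C(\|u\|_2+\|y\|_1)$. The embedding $H^2\subset W^{1,2\gamma}$ is compact, which proves (a). For (b), mollify $y$ and put $u_j=Ty_j$.
\end{proof}

\section{Critical state equations}
In this section $\gamma=\gamma_N$. Thus $p=N/2$, and $2\gamma$ is the Sobolev exponent of $H^1$. The definitions and Lemma \ref{identity} give
\begin{gather}
D^2y=g\Big(\frac1pI-n\otimes n\Big)+R,\qquad D^2y\,n=-\frac g\gamma n+Rn,\label{hess}\\
Z=w\Big(\frac gpn+Vn-Rn\Big),\qquad \dv Z=V^2-|R|^2.\label{Z}
\end{gather}
In particular,
\begin{equation}\label{RV}
\|R\|_2=\|V\|_2\quad\hbox{for }y\in H^2(\Omega).
\end{equation}
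The integrals of $g^2$, $V^2$, $|R|^2$ and $|D^2y|^2$ over corresponding sets are invariant under the rescaling
$$
y^r(x)=r^{p-2}y(rx).
$$

The obstruction to compactness can be seen explicitly. Let $\Phi$ and $Y_t$, $t>0$, be radial functions that agree on the unit sphere and satisfy
$$
\nabla\Phi=p^{p-1}|x|^{-p}x,\qquad \nabla Y_t=p^{p-1}(t+|x|^\gamma)^{1-p}x.
$$
Differentiation gives $R(\Phi)=0$ for $x\ne0$, and $R(Y_t)=p^{p-1}t(t+|x|^\gamma)^{-p}I$. The function $\Phi$ is not in $H^2$ near the origin, since $|D^2\Phi|$ is a multiple of $|x|^{-N/2}$. The functions $Y_t$ are of class $C^2$, and converge to $\Phi$ smoothly away from the origin as $t\to0$. Moreover, the substitution $\tau=|x|^\gamma/t$ yields
\begin{equation}\label{bubble}
\int_{\R^N}V(Y_t)^2=\frac{N^2p^{N-2}|\mathbb S^{N-1}|}\gamma\int_0^\infty\frac{\tau^{N-3}}{(1+\tau)^N}\,d\tau=\kappa_N,
\end{equation}
and this mass concentrates at the origin as $t\to0$. We have to show that there is no cheaper way of producing a singularity, and that there is no other kind of singularity.

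The lower bound will come from a flux. Fix a radially non-increasing $\zeta\in C^\infty_c(B_2)$ with $\zeta=1$ on $B_1$. Put $\zeta_r=\zeta(\cdot/r)$, $A=B_2\setminus\overline B_1$, and
$$
\cF(y)=-\frac N{N-1}\int_AZ(y)\cdot\nabla\zeta.
$$
This quantity is continuous with respect to $\nabla y\in H^1(A)$. By \eqref{Z}, $Z(\Phi)=p^{N-2}|x|^{-N}x$ and $\dv Z\le\frac{N-1}NV^2$. Therefore
\begin{equation}\label{flux}
\cF(\Phi)=\kappa_N,\qquad \cF(y^r)\le\int\zeta_rV(y)^2\quad\hbox{for }y\in H^2(B_{2r}).
\end{equation}

We need two a priori estimates.

\begin{lemma}\label{W2s}
Let $1<s<2$ and $y\in H^2(\Omega)$. Then
$$
\|D^2y\|_s\le C_s\|V\|_2,\qquad \|y\|_{W^{2,s}}\le C_s(\|Ty\|_2+\|y\|_1).
$$
\end{lemma}
\begin{proof}
We may take $y$ smooth. For $\theta>0$, \eqref{hess} gives
\begin{equation}\label{first}
\dv(g^\theta\nabla y)=g^\theta\big((1-\theta)g+V+\theta\gamma\,Rn\cdot n\big).
\end{equation}
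Integrate with $\theta=s-1$ to get $(2-s)\int g^s\le C\int g^{s-1}|R|$. Thus $\|g\|_s\le C_s\|R\|_2$, and the first estimate follows from \eqref{hess} and \eqref{RV}. It is enough to prove the second for $s$ close to $2$. In that case $\|y\|_2\le\epsilon\|y\|_{W^{2,s}}+C_\epsilon\|y\|_1$, and we use $V=by-Ty$.
\end{proof}

\begin{lemma}\label{eps}
There are $\epsilon_0,K,C>0$, depending only on $N$, such that every $y\in H^2(B_{2r})$ with $\int_{B_{2r}}|R|^2\le\epsilon_0$ satisfies
$$
\int_{B_r\cap\{g>Kr^{-p}\}}g^2\le C\int_{B_{2r}}|R|^2,\qquad \int_{B_r}(g^2+|D^2y|^2)\le C.
$$
\end{lemma}
\begin{proof}
The second inequality follows from the first and \eqref{hess}. By scaling, density and Fatou's lemma, it suffices to prove the first for $r=1$ and smooth $y$. Put $\epsilon=\int_{B_2}|R|^2$ and $v=\zeta w^{\gamma-1}$. Where $v>0$, we have $\nabla w=D^2y\,n$, and so
\begin{equation}\label{gradv}
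w\,\frac{\nabla v}v=-\frac gpn+\frac gv\nabla\zeta+(\gamma-1)Rn.
\end{equation}
For $i\ge0$, let
$$
k_i=2^{i+1}p\|\nabla\zeta\|_\infty,\qquad G_i=\{k_i<v\le k_{i+1}\},\qquad \alpha_i=\int_{G_i}g^2.
$$
On $\{v>k_0\}$, the second term on the right of \eqref{gradv} has length at most $g/(2p)$. Together with \eqref{Z}, this gives
$$
-Z\cdot\frac{\nabla v}v\ge\frac{g^2}{4p^2}-C|R|^2\quad\hbox{on }\{v>k_0\}.
$$
Test $\dv Z=V^2-|R|^2$ with the compactly supported Lipschitz function $\min\{\log^+(v/k_i),\log2\}$, whose gradient is $1_{G_i}\nabla v/v$ a.e. We obtain
\begin{equation}\label{ai}
\alpha_i\le C\epsilon\quad\hbox{for all }i\ge0.
\end{equation}

To sum these terms, fix $\chi\in C_c^\infty((1/2,4))$ with $\chi=1$ on $[1,2]$. For $i\ge1$, the function $\phi_i=w\,\chi(v/k_i)$ is supported in $G_i'=G_{i-1}\cup G_i\cup G_{i+1}$. It satisfies $\phi_i^{2\gamma}=g^2$ on $G_i$, and $|\nabla\phi_i|\le C(g+|R|)$ by \eqref{gradv}. Sobolev's inequality and \eqref{ai} yield
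$$
\alpha_i\le C\Big(\int_{G_i'}(g^2+|R|^2)\Big)^\gamma\le C\epsilon^{\gamma-1}\int_{G_i'}(g^2+|R|^2).
$$
Hence the finite sum $\alpha=\sum_{i\ge0}\alpha_i$ satisfies $\alpha\le C\epsilon+C\epsilon^{\gamma-1}(\alpha+\epsilon)$. For small $\epsilon_0$ we get $\alpha\le C\epsilon$, which is the claim with $K=k_0^p$.
\end{proof}

The next two lemmas identify the singularities.

\begin{lemma}\label{profile}
Let $\{z_j\}$ be a sequence such that, for every open $U\Subset\R^N\setminus\{0\}$, we have $z_j\in H^2(U)$ for large $j$ and $\int_U|R(z_j)|^2\to0$. Then a subsequence of $\{\nabla z_j\}$ converges in $H^1_{\rm loc}(\R^N\setminus\{0\})$, either to $0$ or to $\nabla\Phi$.
\end{lemma}
\begin{proof}
By Lemma \ref{eps}, $\{\nabla z_j\}$ is bounded in $H^1_{\rm loc}$. By the same lemma, $|\nabla z_j|^\gamma$ is locally the sum of a uniformly bounded function and a function tending to zero in $L^2$. Along a subsequence, $\nabla z_j\to\nabla z$ a.e., and therefore in $L^{2\gamma}_{\rm loc}$, with $\nabla z$ locally bounded. By \eqref{hess}, $D^2z_j$ converges in $L^2_{\rm loc}$, and
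$$
D^2z=g\Big(\frac1pI-n\otimes n\Big),
$$
where $g$ and $n$ now refer to $z$. It follows that $\nabla z$ is locally Lipschitz, and then that $z\in C^2(\R^N\setminus\{0\})$.

Suppose $\nabla z\not\equiv0$, and let $U$ be a component of $\{\nabla z\ne0\}$. On $U$, the non-vanishing field $P=\nabla z/g$ satisfies
$$
DP=(I-\gamma\,n\otimes n)\Big(\frac1pI-n\otimes n\Big)=\frac1pI.
$$
Thus $P=(x-x_0)/p$ for some $x_0$, and $|\nabla z|=(p/|x-x_0|)^{p-1}$ on $U$. This expression cannot tend to zero at a finite point, so $U=\R^N\setminus\{0\}$. Since $P\ne0$ on $U$, we have $x_0=0$, that is, $\nabla z=\nabla\Phi$.
\end{proof}

\begin{lemma}\label{isolated}
Let $y\in H^2_{\rm loc}(B_{r_0}\setminus\{0\})$, with $V(y)\in L^2(B_{r_0})$. Then either $y$ is of class $H^2$ near the origin, or $\nabla y^r\to\nabla\Phi$ in $H^1_{\rm loc}(\R^N\setminus\{0\})$ as $r\to0$.
\end{lemma}
\begin{proof}
We first show that $R(y)$ is square integrable near the origin. Fix $\eta\in C_c^\infty(B_3\setminus\overline B_{1/2})$ with $0\le\eta\le1$ and $\eta=1$ on $A$. For the function $y^r$, with $r$ small, put
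$$
I_1=\int\eta^N|R|^2,\qquad I_2=\int\eta^{N-1}wg,\qquad I_3=\int\eta^{N-2}w^2.
$$
H\"older's inequality gives $\int\eta^{N-1}w|R|\le(I_1I_3)^{1/2}$ and $I_3\le CI_2^{(N-2)/(N-1)}$. Test \eqref{Z} with $\eta^N$. Test \eqref{first} for $\theta=1/\gamma$, which extends to $H^2$ by density, with $\eta^{N-1}$. The results are
$$
I_1\le\|V(y)\|_2^2+CI_2+C(I_1I_3)^{1/2},\qquad I_2\le C(I_1I_3)^{1/2}+CI_3.
$$
By Young's inequality, $I_1+I_2\le C(1+\|V(y)\|_2^2)$. Since $|Z|\le Cw(g+|R|)$, the flux $\cF(y^r)$ is bounded as $r\to0$. For small $\rho>r$, \eqref{Z} gives
$$
\int(\zeta_\rho-\zeta_r)\big(V(y)^2-|R(y)|^2\big)=\frac{N-1}N\big(\cF(y^\rho)-\cF(y^r)\big).
$$
Letting $r\to0$ shows that $R(y)\in L^2(B_\rho)$.

Lemma \ref{profile} therefore applies to $\{y^{r_j}\}$ for every sequence $r_j\to0$. If the second alternative of the statement fails, there are $r_j\to0$ and constants $c_j$ with $y^{r_j}-c_j\to0$ in $H^2(A)$. Replace $y^{r_j}$ by $\zeta c_j+(1-\zeta)y^{r_j}$, and undo the scaling. This produces functions $\tilde y_j\in H^2(B_{2\rho})$, equal to $y$ outside $B_{2r_j}$, with
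$$
\int_{B_{2\rho}}|R(\tilde y_j)|^2\le\int_{B_{2\rho}}|R(y)|^2+o(1)\le\epsilon_0
$$
for a small fixed $\rho$ and large $j$. By Lemma \ref{eps} and Poincar\'e's inequality, $\{\tilde y_j\}$ is bounded in $H^2(B_\rho)$. Hence $y\in H^2(B_\rho)$.
\end{proof}

Let $S(y)$ denote the set of points that have no neighborhood on which $y$ is of class $H^2$.

\begin{theorem}\label{crit}
Let $\gamma=\gamma_N$, and let $\kappa_N$ be given by \eqref{kappa}. The relaxation of \eqref{state} is
\begin{gather*}
\oA=\{(y,u)\in(W^{1,\gamma}\cap L^2)\times L^2:\ Ty=u\hbox{ in }\mathcal D'(\Omega),\ S(y)\hbox{ finite}\},\\
Q(y)=\kappa_N\,\#S(y).
\end{gather*}
If $(y,u)\in\oA$, the rescalings of $y$ about each point of $S(y)$ satisfy $\nabla y^r\to\nabla\Phi$ in $H^1_{\rm loc}(\R^N\setminus\{0\})$ as $r\to0$.
\end{theorem}
\begin{proof}
The last assertion is Lemma \ref{isolated}, because $V(y)=by-u\in L^2$.

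\emph{Property} (a). By Lemma \ref{W2s}, we may assume that $u_j\rightharpoonup u$ in $L^2$, and that $y_j\rightharpoonup y$ in $W^{2,s}$ for all $s<2$. Then $y_j\to y$ in $W^{1,t}$ for all $t<2\gamma$. Since $2\gamma>\gamma+1>2$, it follows that $Ty=u$, that $y_j\to y$ in $L^2$, and that $Z(y_j)\to Z(y)$ in distributions.

The functions $V(y_j)=by_j-u_j$ converge weakly in $L^2$ to $V(y)$. By \eqref{RV}, we may assume that $|R(y_j)|^2\,dx$ converges weakly to a finite measure $\mu$. Lemma \ref{eps} shows that $\mu(\{x\})\ge\epsilon_0$ for every $x\in S(y)$. Hence $S(y)$ is finite, and $(y,u)\in\oA$.

Take a point of $S(y)$ as the origin. For small fixed $r$, \eqref{flux} gives
\begin{align*}
\liminf_j\int\zeta_r|u_j-u|^2&=\liminf_j\int\zeta_rV(y_j)^2-\int\zeta_rV(y)^2\\
&\ge\cF(y^r)-\int\zeta_rV(y)^2.
\end{align*}
The right-hand side tends to $\cF(\Phi)=\kappa_N$ as $r\to0$. Summing over $S(y)$ proves the lower bound.

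\emph{Property} (b). Let $(y,u)\in\oA$. At each point of $S(y)$, there are constants $c_r$ with $y^r-c_r\to\Phi$ in $H^2(A)$. Replace $y^r$ by
$$
\zeta\,(Y_r+c_r)+(1-\zeta)\,y^r,
$$
and undo the scaling. We obtain $\tilde y_r\in H^2(\Omega)$, equal to $y$ outside the balls of radius $2r$ about $S(y)$. In each of these balls, the integral of $V(\tilde y_r)^2$ over the outer annulus tends to zero, because $V(\Phi)=0$. The integral over the inner ball of radius $r$ tends to $\kappa_N$, by \eqref{bubble}. Therefore
$$
V(\tilde y_r)\rightharpoonup V(y)\hbox{ in }L^2,\qquad \|V(\tilde y_r)-V(y)\|_2^2\to\kappa_N\,\#S(y).
$$
By the first estimate of Lemma \ref{W2s} and Poincar\'e's inequality, $\{\tilde y_r\}$ is bounded in $W^{2,s}$ for all $s<2$. Hence $\tilde y_r\to y$ in $W^{1,\gamma}\cap L^2$, and the controls $T\tilde y_r=b\tilde y_r-V(\tilde y_r)$ behave as required. Since $T:H^2\to L^2$ is continuous, we may finally replace each $\tilde y_r$ by a smooth function.
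\end{proof}

We now show that singular states cannot always be avoided at the optimum.

\begin{proposition}\label{nonex}
Let $\gamma=\gamma_N$. There are $u_d\in L^2(\Omega)$ and an integrand $F$ satisfying \eqref{growth} with $q=1$, for which \eqref{problem} has no solution.
\end{proposition}
\begin{proof}
Let $y_*$ be equal to $\Phi$ on $B_{1/4}$ and smooth away from the origin, and put $u_d=Ty_*$. Then $(y_*,u_d)\in\oA$ and $S(y_*)=\{0\}$. For $k\ge1$, set $r_k=2^{-k-3}$ and
$$
\Pi_k(y)=\int_A\min\{|(y-y_*)^{r_k}|,1\},\qquad \sigma=\frac12\inf_{c\in\R}\int_A\min\{|\Phi-c|,1\}>0.
$$
By Poincar\'e's inequality, $\Pi_k(y)>\sigma$ whenever $\|\nabla y^{r_k}\|_{L^2(A)}$ is below a fixed positive constant. If $y\in H^2(\Omega)$, then $\int_A|\nabla y^r|^{2\gamma}=\int_{rA}g^2\to0$ as $r\to0$. Hence
$$
\ell(y)=\#\{k:\Pi_k(y)\le\sigma\}
$$
is finite. For $l\ge0$, let $\omega(l)\in[0,\kappa_N]$ be the supremum of $(\kappa_N-\|Ty-u_d\|_2^2)^+$ over all $y\in H^2(\Omega)$ with $\|y-y_*\|_1\le M\kappa_N$ and $\ell(y)\ge l$.

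We claim that $\omega(l)\to0$. Otherwise there is a sequence $\{y_j\}$, bounded in $L^1$, with
$$
\ell(y_j)\to\infty,\qquad \limsup_j\|Ty_j-u_d\|_2^2<\kappa_N.
$$
By Lemma \ref{W2s} and \eqref{RV}, it is precompact in $L^2$, and $\{R(y_j)\}$ is bounded in $L^2$. Choose integers $L_j\to\infty$ with $L_j/\ell(y_j)\to0$. The annuli $\{2^{-L_j}r_k<|x|<2^{L_j}r_k\}$, $k>L_j$, cover each point at most $2L_j$ times. We can therefore choose $k_j>L_j$ with $\Pi_{k_j}(y_j)\le\sigma$ so that the integral of $|R(y_j)|^2$ over the corresponding annulus tends to zero.

Put $\rho_j=r_{k_j}$, and apply Lemma \ref{profile} to $y_j^{\rho_j}$. The limit $0$ is excluded by $\Pi_{k_j}(y_j)\le\sigma$. Thus, along a subsequence, \eqref{flux} gives $\liminf_j\int_{B_{2\rho_j}}V(y_j)^2\ge\kappa_N$. On these balls, $Ty_j-u_d=-V(y_j)+b(y_j-y_*)$, and the $L^2(B_{2\rho_j})$ norm of the last term tends to zero. This contradiction proves the claim.

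Every sequence tending to zero lies below a convex, strictly decreasing sequence tending to zero. Taking differences, we find positive, non-increasing, summable numbers $c_k$ such that $\sigma\sum_{k>l}c_k>\frac M2\omega(l)$ for all $l\ge0$. Define
$$
F(x,y)=|y-y_*(x)|+\sum_{k\ge1}c_kr_k^{-N}1_{r_kA}(x)\min\{r_k^{p-2}|y-y_*(x)|,1\}.
$$
This integrand satisfies \eqref{growth}, and $\int F(x,y)=\|y-y_*\|_1+\sum_kc_k\Pi_k(y)$. Using $(y_*,u_d)$ in \eqref{full} gives $m\le M\kappa_N/2$. However, if $(y,u)\in\cA$, then either $E(y,u)\ge\|y-y_*\|_1>M\kappa_N$, or
$$
E(y,u)\ge\sigma\sum_{k>\ell(y)}c_k+\frac M2\big(\kappa_N-\omega(\ell(y))\big)>\frac M2\kappa_N.
$$
So the infimum is not attained in $\cA$.
\end{proof}

\section{Supercritical state equations}
Now let $\gamma>\gamma_N$, that is, $N>2p$. A control of height $\delta^{-p}$ on a ball of radius $\delta$ is still strong enough to pull the state down, but its squared $L^2$ norm is of order $\delta^{N-2p}$, which tends to zero. We can thus afford any number of these sinks. The difficulty is to adjust their strengths so that a prescribed state is approached. A fixed-point argument will do this.

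We first recall some standard facts. If $y,z\in C^2(D)\cap C(\overline D)$ satisfy $Tz\le Ty$ in an open set $D\subset\Omega$, and $z\le y$ on $\partial D$, then $z\le y$ in $D$. This follows by looking at a positive maximum of $z-y$. Each $u\in C^\infty(\Omega)$ has a unique classical state $y_u\in C^3(\Omega)$, and $b\|y_u-y_v\|_\infty\le\|u-v\|_\infty$. For existence, truncate $a$ outside the ball of radius $\|\nabla u\|_\infty/b$ and apply Schauder's fixed-point theorem. Comparison with translates gives $b\|\nabla y\|_\infty\le\|\nabla u\|_\infty$, so the truncation is inactive.

We also need a form of the Bernstein estimate of \cite{L,LL}.

\begin{lemma}\label{bern}
If $y\in C^3(\overline B_r(x_0))$ solves $Ty=u$ in $B_r(x_0)$, with $r<1/2$, then
$$
|\nabla y(x_0)|\le C\Big(r^{1-p}+\big(\sup_{B_r(x_0)}y^-\big)^{1/\gamma}\Big),
$$
where $C$ depends only on $N$, $\gamma$, $b$ and $\|u\|_{C^1}$.
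\end{lemma}
\begin{proof}
Let $\eta=1-|x-x_0|^2/r^2$. It suffices to bound $\eta^{p-1}w$ at a point where it is maximal. We may suppose that $g\ge1+2\|u\|_\infty+2b\sup y^-$ there, since otherwise the bound is clear. At that point, $w\ge1$ and
$$
\Delta y\ge\frac g2,\qquad |\nabla w^2|\le\frac{Cw^2}{r\eta},\qquad \Delta w^2\le\frac{Cw^2}{(r\eta)^2}.
$$
Insert these inequalities in $\frac12\Delta w^2=|D^2y|^2+\nabla y\cdot\nabla(g+by-u)$. We obtain
$$
g^2\le C\Big(\frac{w^2}{(r\eta)^2}+\frac{gw}{r\eta}\Big).
$$
Hence $w^{\gamma-1}\le C/(r\eta)$, which means $\eta^{p-1}w\le Cr^{1-p}$.
\end{proof}

\begin{proposition}\label{sinks}
Let $\gamma>\gamma_N$, and let $z,u\in C^\infty(\Omega)$ satisfy $Tz\le u$. There are smooth functions $W_j\ge0$ such that $W_j\to0$ in $L^2(\Omega)$ and $y_{u-W_j}\to z$ in $L^1(\Omega)$.
\end{proposition}
\begin{proof}
Let $1/h\ge2$ be an integer, and let $\{x_i\}$ be the lattice of mesh $h$ in $\Omega$. Put $\Sigma_i=\partial B_{h/4}(x_i)$. Fix a non-negative $\psi\in C^\infty_c(B_1)$ of integral one. Given $0<\delta\le h/16$ and $\Lambda>0$, define
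$$
W_t(x)=\Lambda\delta^{-p}\sum_it_i\,\psi\Big(\frac{x-x_i}\delta\Big),\qquad t=(t_i),\quad t_i\in[0,1].
$$
The state $y_{u-W_t}$ depends continuously on $t$ in the uniform norm. By Brouwer's theorem, we can choose $t$ so that $y=y_{u-W_t}$ and $e=y-z$ satisfy
\begin{equation}\label{fixed}
t_i=\min\Big\{1,\ h^{-2}\max_{\Sigma_i}e^+\Big\}\quad\hbox{for every }i.
\end{equation}
Call $i$ active if $t_i>0$. Constants below may depend on $N,\gamma,b,u,z,\psi$, but never on $h$ or $\delta$. In Steps 1 and 2, they are also independent of $\Lambda$.

\emph{Step 1: an estimate around an active point.} Let $i$ be active, and put
$$
D=B_{h/2}(x_i)\setminus\overline B_\delta(x_i),\qquad d(x)=\operatorname{dist}(x,\partial D),\qquad \Theta=\sup_Dd^{p-1}|\nabla y|<\infty.
$$
We have $Ty=u$ in $D$, and $y>z\ge-C$ at some point of $\Sigma_i$. That point can be joined to any $x\in D$ by an arc in $\Sigma_i$ followed by a radial segment. This path has length at most $C$, and $d\ge d(x)/2$ along it. Hence
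$$
y^-(x)\le C(1+\Theta)\,d(x)^{1-p}.
$$
Lemma \ref{bern}, applied on $B_{d(x)/2}(x)$, now gives $\Theta\le C(1+\Theta)^{1/\gamma}$. Since $\gamma>1$, we conclude that
\begin{equation}\label{near}
|\nabla y|+y^-\le Cd^{1-p}\quad\hbox{in }D.
\end{equation}

\emph{Step 2: no sink works at full strength.} Let $i$ be active, and $B=B_{2\delta}(x_i)$. Integrate the state equation over $B$, and use \eqref{near} on $\partial B$, where $d=\delta$:
$$
\Lambda t_i\delta^{N-p}=\int_B(u+\Delta y-by-g)\le C\delta^{N-p}+b\int_By^--\int_Bg.
$$
The divergence theorem for the field $y^-(x-x_i)$, together with \eqref{near} and Young's inequality, gives
$$
b\int_By^-\le\frac{2b\delta}N\Big(\int_{\partial B}y^-+\int_Bw\Big)\le C\delta^{N-p}+\int_Bg.
$$
Thus $\Lambda t_i\le C_*$, with $C_*$ independent of $\Lambda$. From now on we fix $\Lambda=2C_*$. Then $t_i<1$ for all $i$, and \eqref{fixed} shows that $e\le h^2$ on every $\Sigma_i$.

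\emph{Step 3: upper bound.} Since $g\ge0$ and $W_t\ge0$, we have $-\Delta e+be\le C_0$ in $\Omega$ for some $C_0>0$. Let $\chi\ge0$ be the continuous $\mathbb Z^N$-periodic function that vanishes on the spheres of radius $1/4$ about the integer points, and solves $-\Delta\chi=1$ elsewhere. The maximum principle in $\Omega\setminus\bigcup_i\Sigma_i$ gives
$$
e\le h^2\big(1+C_0\chi(x/h)\big)\le C_1h^2\quad\hbox{in }\Omega.
$$

\emph{Step 4: lower bound.} Let $i$ be active. In the annulus $h/8<|x-x_i|<3h/8$, \eqref{near} allows us to write $a(\nabla y)-a(\nabla z)=\beta\cdot\nabla e$, with $|\beta|\le C/h$. There, the non-negative function $\phi=C_1h^2-e$ solves
$$
-\Delta\phi+\beta\cdot\nabla\phi+b\phi=f,\qquad f=bC_1h^2+Tz-u,\quad |f|\le C.
$$
After rescaling by $h$, the annulus is fixed and the coefficients are uniformly bounded. Harnack's inequality with right-hand side \cite[Theorems 8.17 and 8.18]{GT} therefore gives
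$$
\max_{\Sigma_i}\phi\le C\Big(\min_{\Sigma_i}\phi+h^2\|f\|_\infty\Big)\le Ch^2,
$$
because $e>0$ somewhere on $\Sigma_i$. So $e\ge-C_2h^2$ on all active spheres. Outside the balls they bound, $Ty=u\ge T(z-C_2h^2)$. By comparison, $e\ge-C_2h^2$ there as well. This includes the case in which no index is active.

\emph{Step 5: conclusion.} We have shown that $|e|\le Ch^2$ on the set $\Omega_h=\Omega\setminus\bigcup_iB_{h/4}(x_i)$, whose measure $1-|B_{1/4}|$ is positive and independent of $h$. Integration of the state equation over $\Omega$, followed by Poincar\'e's inequality, yields
$$
\|\nabla y\|_\gamma^\gamma\le C+b\|y\|_1\le C+C\|\nabla y\|_\gamma.
$$
The functions $e$ are thus bounded in $W^{1,\gamma}$, and precompact in $L^1$. As $h\to0$, $1_{\Omega_h}$ converges weakly-$*$ to a positive constant, while $\int_{\Omega_h}|e|\to0$. Hence every $L^1$ limit of $e$ vanishes, whatever the choice of $\delta=\delta(h)$. Finally,
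$$
\|W_t\|_2^2\le Ch^{-N}\delta^{N-2p},
$$
and this tends to zero if $\delta(h)$ is small enough, since $N>2p$.
\end{proof}

\begin{theorem}\label{super}
If $\gamma>\gamma_N$, the relaxation of \eqref{state} is
$$
\oA=\{(y,u)\in W^{1,\gamma}(\Omega)\times L^2(\Omega):\ Ty\le u\hbox{ in }\mathcal D'(\Omega)\},\qquad Q=0.
$$
In particular, every measure-valued feasible pair is a limit of classical pairs whose controls converge strongly in $L^2$.
\end{theorem}
\begin{proof}
For $(y_j,u_j)\in\cA$, we have $\int|\nabla y_j|^\gamma=\int(u_j-by_j)$. A bound in $L^1\times L^2$ thus gives a bound in $W^{1,\gamma}\times L^2$. Weak limits satisfy $Ty\le u$, because $y\mapsto\int\varphi|\nabla y|^\gamma$ is weakly lower semicontinuous for every test function $\varphi\ge0$. This proves (a).

Let $(y,u)\in\oA$, and let $z_k$, $v_k$ be the convolutions of $y$, $u$ with the same non-negative mollifiers. Jensen's inequality gives $Tz_k\le v_k$. By Proposition \ref{sinks} and a diagonal argument, there are smooth controls $u_j\to u$ in $L^2$ with $y_{u_j}\to y$ in $L^1$. The bound just obtained upgrades this to \eqref{conv}, and proves (b).

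Measure-valued feasible pairs belong to $\oA$, again by Jensen's inequality.
\end{proof}

The measures $\nu_x$ are not generated by the approximating gradients. Indeed, $\{\Delta y_j\}$ is bounded in $L^1$, so $\nabla y_j\to\nabla y$ in measure. The excess $\int a\,d\nu_x-a(\nabla y)$ comes from concentration, and not from oscillation.

The construction also gives $\|\nabla W_t\|_2^2\le Ch^{-N}\delta^{N-2p-2}$. Hence, if $N>2p+2$ and $u\in H^1(\Omega)$, the controls in Theorem \ref{super} can be made to converge strongly in $H^1$. In that range, subsolutions are reached at no extra cost for the regularization $\int|\nabla u|^2$ of \cite{P} as well.

We can now answer the question raised in the Introduction.

\begin{corollary}\label{final}
Let $N\ge3$, $\gamma>1$ and $b,M>0$. Let the data range over all $u_d\in L^2(\Omega)$ and all Carath\'eodory integrands $F$ satisfying \eqref{growth}.
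\begin{enumerate}
\item Problem \eqref{problem} has a solution for all data if and only if $\gamma<N/(N-2)$.
\item The equality $m_{\rm mv}=m$ holds for all data if and only if $\gamma>N/(N-2)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Existence for $\gamma<\gamma_N$ is Theorem \ref{sub}, and its failure for $\gamma=\gamma_N$ is Proposition \ref{nonex}. Taking Dirac masses in Definition \ref{mv} shows that $m_{\rm mv}\le m$. For $\gamma>\gamma_N$, the opposite inequality follows from Theorem \ref{super} and \eqref{full}.

For the remaining assertions, take $F(x,y)=|y+1|$ and $u_d=0$. The only pair with $E=0$ is $(y,u)=(-1,0)$, which does not solve \eqref{state}. It is, however, measure-valued feasible, with $\nu_x=\frac12(\delta_\xi+\delta_{-\xi})$ and $|\xi|^\gamma=b$. So $m_{\rm mv}=0$. If $\gamma>\gamma_N$, then $m=0$, and this value is not attained in $\cA$. If $\gamma\le\gamma_N$, the minimum in \eqref{full} is attained at a weak solution of \eqref{state}, and therefore $m>0=m_{\rm mv}$.
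\end{proof}

\end{document}
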